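# Removing correlated noise from a cross-power spectrum: the role of the scanning strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the bias that shared detector noise induces in the CMB cross-power spectrum can be removed exactly, when nothing is known about that noise except that it is stationary. We show that an unbiased estimator exists for every scan other than a uniform spin. We then study the price in variance for satellite scans composed of several uniform rotations. With two rotations, the worst-case price in the noise-dominated regime tends to exactly a factor of two. With three or more, the bias is cancelled by a statistic that does not involve the sky, and the relative increase in variance vanishes as a power of the number of modes. The same construction debiases the auto-power spectrum without a noise model, and it yields a Hausman test that detects correlated noise.

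## 1. Introduction

Measuring the angular power spectrum of the cosmic microwave background (CMB) requires the power of the sky to be separated from that of the instrument. The usual device is to correlate maps with independent noises. It was used by the WMAP team [1] and has since been combined with masks and with optimal weights [2, 3]. Polenta et al. [4] computed the variance of this cross-power spectrum, and proposed comparing it with the auto-power spectrum in a Hausman test [5] for noise bias. The test was later extended to needlets [6]. They also identified a weak point: noise shared by two detectors biases both estimators and cancels from their difference. It is therefore neither removed nor detected.

Other methods estimate the noise from the time-ordered data. Ferreira and Jaffe [7] fit the map jointly with a binned noise spectrum (see also [8]). They point out that the fit becomes ill-defined when the bins are too narrow, and that spin-synchronous noise calls for further information, such as smoothness of the spectrum. Fourier analysis of scans made of rings is developed in [9, 10]. Separating a modulated signal from stationary noise is an established idea in signal processing [11] and in gravitational-wave searches [12]. In statistics, exactly unbiased quadratic estimators go back to Rao [13]. Kline, Saggio and Sølvsten [14] construct them for independent errors of unknown variances, with existence governed by the leverages of the observations; see [15] for clustered errors.

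Our purpose is to determine which scans allow the bias from an arbitrary stationary cross-covariance to be removed exactly, and at what price. We assume no smoothness of the noise spectrum, which may have lines at the scan frequencies. The algebra of Section 2 is an instance of Rao's principle, and our use of leverage is adapted from [14], with temporal frequencies in place of observations. The new results, to our knowledge, are the classification of scans and the asymptotic prices.

The paper is organized as follows. Section 2 defines the estimators and their price. Section 3 contains the three main results. Section 4 applies them to the auto-power spectrum and the Hausman test, and Section 5 discusses their scope. The longer proofs are in the Appendix.

## 2. Power spectrum estimators

### 2.1 The cross-power spectrum

Detector $i$ points in the direction $\gamma_i(t)$ and records
$$d_i(t)=T(\gamma_i(t))+u_i(t),\qquad t=1,\dots,n .$$
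The sky $T$ contains multipoles $\ell\le L$. In a real harmonic basis, $d_i=A_ia+u_i$. The noises have zero mean and finite variance, and are independent of the sky. Our only other assumption is that
$$\langle u_1(t)u_2(s)\rangle=N_{ts}=c(t-s) \tag{1}$$
for some unknown function $c$. The covariance of each detector with itself is unrestricted.

Let $\hat a_i=(A_i^TA_i)^{-1}A_i^Td_i$ be the least-squares coefficients. A cross-spectrum estimator is a form
$$\widetilde C=\hat a_1^Tq\,\hat a_2=d_1^TQd_2 ,$$
where $q\neq0$ is a fixed matrix whose monopole row and column vanish. The estimator of [4] takes $q$ to be the projector on multipole $\ell$, divided by $2\ell+1$. Band powers and masks correspond to other choices.

We write $(X,Y)=\operatorname{tr}X^TY$, with norm $\|X\|$. Let $P_i$ project on the range of $A_i$, let $E$ project on constant timestreams, and put $P^\perp=I-P$. Then $Q=P_1QP_2=E^\perp QE^\perp$. Averaging over the noise gives
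$$\langle\widetilde C\rangle=a^Tqa+(Q,N),$$
and the second term is the bias.

### 2.2 The corrected estimator

We call an estimator *robust* if its noise average is $a_1^Tqa_2$ for every noise satisfying (1) and all skies $a_1,a_2$ seen by the two channels. The skies are allowed to differ, as they do when foregrounds are present.

Let $\Pi$ be the orthogonal projection on Toeplitz matrices, which averages each diagonal. The form $d_1^TXd_2$ is robust if
$$P_1XP_2=Q,\qquad \Pi X=0 . \tag{2}$$
We define the *price* $\kappa_n$ as the minimum of $\|X\|^2/\|Q\|^2$ subject to (2).

With no sky and independent white Gaussian noises, $\kappa_n$ is the ratio of the variance of this form to that of $\widetilde C$. No robust estimator, quadratic or not, does better there (Appendix A.1). If $A_1=A_2$ and $q$ is symmetric, this remains true when unbiasedness is required only for $a_1=a_2$.

For $\Pi X=0$, the first condition in (2) says that $(X,Y-\Pi Y)=(Q,Y)$ for all $Y=P_1YP_2$. Hence
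$$\kappa_n\|Q\|^2=\sup_{Y=P_1YP_2}\frac{(Q,Y)^2}{\|Y\|^2-\|\Pi Y\|^2}, \tag{3}$$
where $0/0$ is read as $0$.

The most convenient way to satisfy (2) is to take $X=Q-D$, with
$$D=P_1^\perp DP_2^\perp,\qquad \Pi D=\Pi Q . \tag{4}$$
The statistic $B=d_1^TDd_2=u_1^TDu_2$ then contains no sky signal, and its mean equals the bias $(Q,N)$ for every $c$. We call it a *sky-free correction*.

## 3. Effect of the scanning strategy

### 3.1 Uniform spins

We first consider existence, for an isotropic Gaussian sky and in continuous time. The scan is a *uniform spin* if both detectors turn about one fixed axis at the same constant rate.

**Result 1.** *Let $\gamma_1,\gamma_2:\mathbb R\to S^2$ be continuous and non-constant. If the scan is not a uniform spin, each $C_\ell$ with $1\le\ell\le L$ has an estimator, based on finitely many samples, that is unbiased for every noise satisfying (1). If it is a uniform spin, no $C_\ell$ has such an estimator.*

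Suppose that for some lag $\tau$ the function $\gamma_1(t+\tau)\cdot\gamma_2(t)$ is not constant. It then takes $L+1$ distinct values $\xi_j$, at times $t_j$, and
$$\langle d_1(t_j+\tau)d_2(t_j)\rangle=c(\tau)+\sum_{\ell\le L}\frac{2\ell+1}{4\pi}C_\ell\,\mathcal L_\ell(\xi_j),$$
where $\mathcal L_\ell$ are the Legendre polynomials. Polynomial interpolation recovers the Legendre coefficients, and $c(\tau)$ affects only the monopole.

Otherwise $\gamma_1(t)\cdot\gamma_2(s)$ depends only on $t-s$. The sky timestreams then satisfy (1) themselves, so a noiseless sky cannot be distinguished from pure noise. Appendix A.2 shows that this happens exactly for uniform spins.

### 3.2 Scans composed of several rotations

Interpolation at a single lag is of course very inefficient. To study the price we consider scans $\gamma_i(t)=\pi_i(\omega t)$, where, for $x$ on the torus $\mathbb T^r$,
$$\pi_i(x)=R_z(x_1)R_y(\alpha_1)R_z(x_2)\cdots R_y(\alpha_{r-1})R_z(x_r+\psi_i)R_y(\beta_i)\hat z .$$
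All the $\alpha_j$ and $\beta_i$ lie in $(0,\pi)$, and $\omega_1,\dots,\omega_r,2\pi$ are rationally independent.

The case $r=1$ is a uniform spin. The case $r=2$ describes a spin axis that follows the Sun, as for Planck without its small precession. The case $r=3$ combines annual motion, precession and spin, as for WMAP. From now on $r\ge2$, so that each $\pi_i$ covers an open part of the sphere.

The sky timestreams are combinations of the *lines*
$$e_\nu(t)=n^{-1/2}e^{i\nu\cdot\omega t},\qquad \nu\in\Lambda=\{-L,\dots,L\}^r ,$$
which are orthonormal up to $O(1/n)$. It follows that
$$nQ=\sum_{\nu,\mu\in\Lambda}\big(\mathcal Q_{\nu\mu}+O(1/n)\big)e_\nu e_\mu^* .$$
We regard $\mathcal Q$ as an operator on $L^2(\mathbb T^r)$, written in the basis $\chi_\nu=e^{i\nu\cdot x}$. Its row and column $\nu=0$ vanish. The *effective number of modes* of the estimator is
$$M=\|\mathcal Q\|^2/\|\mathcal Q\|_{\rm op}^2 .$$

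Suppose that the hit densities are everywhere at least $\rho_0$ times the uniform density. Then $M\ge\rho_0^2(2\ell+1)$ for the estimator of [4], and $M\ge\rho_0^2\sum(2\ell+1)$ for a flat band power (Appendix A.3). The WMAP geometry has $\rho_0>0$.

Let $\mathcal P_i$ project $L^2(\mathbb T^r)$ on all functions of $\pi_i(x)$, with no band limit. The *leverage* of a line is
$$h_i(\nu)=\|\mathcal P_i\chi_\nu\|^2 .$$
It is the fraction of the power of a pure tone that survives in a sky map. For any Hilbert–Schmidt operator $\mathcal Y=\mathcal P_1\mathcal Y\mathcal P_2$, the Cauchy–Schwarz inequality gives
$$|\mathcal Y_{\nu\nu}|^2\le h_1(\nu)\,\|\mathcal Y\chi_\nu\|^2 . \tag{5}$$

### 3.3 Three or more rotations

**Result 2.** *Let $r\ge3$. There are constants $K,\delta>0$, depending only on $r$ and the angles, with the following property. For every $L$ and all sufficiently large $n$, every cross-spectrum estimator has a sky-free correction with*
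$$\|D\|^2\le KM^{-\delta}\|Q\|^2 . \tag{6}$$
*In particular, $\kappa_n\le1+KM^{-\delta}$.*

The unbiasedness is exact at finite $n$, and the constants do not depend on the band limit. The proof has three steps, in which $K$ may change from line to line.

First, high lines hardly project on the sky. There is $\eta>0$ such that
$$h_i(\nu)\le K|\nu|^{-\eta}\qquad(\nu\ne0). \tag{7}$$
This is proved in Appendices A.4 and A.5. Use the operator norm for $|\nu|\le J$, and (5) and (7) for $|\nu|>J$. With $J=M^{1/(r+\eta)}$ and $\delta=\eta/(r+\eta)$, we obtain
$$\sum_\nu|\mathcal Q_{\nu\nu}|^2\le K\big(J^r/M+J^{-\eta}\big)\|\mathcal Q\|^2\le KM^{-\delta}\|\mathcal Q\|^2 . \tag{8}$$

Second, no stationary covariance can hide from the residual timestreams. There is $K_0\ge1$ such that every $\Delta=\sum_{\nu\ne0}\Delta_\nu\chi_\nu\chi_\nu^*$ with square-summable coefficients satisfies
$$\|\Delta\|\le K_0\|\mathcal P_1^\perp\Delta\mathcal P_2^\perp\| . \tag{9}$$
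This is proved in Appendix A.6. It requires more than (7), because low lines can have large leverage.

Third, these facts carry over to finite missions. Appendix A.7 shows that, as $n\to\infty$ and uniformly over Toeplitz matrices $N$ and over $q$,
$$\|E^\perp NE^\perp\|\le\big(K_0+o(1)\big)\|P_1^\perp NP_2^\perp\|, \tag{10}$$
$$n|(Q,N)|\le\Big[\Big(\sum_\nu|\mathcal Q_{\nu\nu}|^2\Big)^{1/2}+o(1)\|\mathcal Q\|\Big]\|E^\perp NE^\perp\| . \tag{11}$$

Now $n\|Q\|/\|\mathcal Q\|\to1$ and $M\le(L+1)^2$. By (8), (10) and (11), the map $P_1^\perp NP_2^\perp\mapsto(Q,N)$ is therefore a well-defined linear functional for large $n$, with squared norm at most $KM^{-\delta}\|Q\|^2$. The matrix $D$ that represents it satisfies (4) and (6). This proves Result 2.

Explicitly, $D=P_1^\perp N_*P_2^\perp$, where $N_*$ is any Toeplitz solution of
$$\Pi(P_1^\perp N_*P_2^\perp)=\Pi Q .$$
This linear system has $2n-1$ unknowns and involves only the pointing and $q$.

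### 3.4 Two rotations

We exclude the case $\alpha_1=\beta_i=\pi/2$, in which every ring is a meridian circle.

**Result 3.** *Let $r=2$. For every $L$ and $q$, the limit $\kappa=\lim_n\kappa_n$ exists and is finite. Moreover,*
$$\lim_{M_0\to\infty}\ \sup\{\kappa:\ L,q\ \text{such that}\ M\ge M_0\}=2 .$$

Two rotations cross a typical point of the observed zone in two directions, and these act like two independent detectors. Appendix A.8 turns this into the upper bound. It also shows that (3) converges to the same expression on the torus, with $\Pi$ retaining the diagonal entries. Taking $Y=Q$ gives
$$\kappa\ge\Big(1-\sum_\nu|\mathcal Q_{\nu\nu}|^2/\|\mathcal Q\|^2\Big)^{-1}. \tag{12}$$

For the lower bound, note that the third component of $\pi_i$ is a non-constant affine function of $\cos(x_2+\psi_i)$. The kernel
$$\mathcal Q(x,y)=\sum_{j=1}^L\cos j(x_2+\psi_1)\,\cos j(y_2+\psi_2)$$
therefore comes from an estimator built on zonal harmonics. It has $M=L$, $\|\mathcal Q\|^2=L/4$ and $\sum|\mathcal Q_{\nu\nu}|^2=L/8$. Thus $\kappa\ge2$.

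The loss is not confined to zonal modes. Take two detectors with the same pointing, and estimate the variance of the sky along the scan. Then $\mathcal Q$ is a projector of rank $M=L(L+2)$, and its trace is spread over at most $(2L+1)^r-1$ lines. The bound (12), which also holds for $\liminf\kappa_n$ when $r\ge3$, gives
$$\liminf_n\kappa_n\ge\frac{k_*}{k_*-1},\qquad k_*=\frac{(2L+1)^r-1}{L(L+2)} . \tag{13}$$
For $r=2$ the price of this estimator exceeds $4/3$ at every $L$. For $r\ge3$, (13) shows that the decay in (6) cannot be faster than a power, and that $\delta\le r/2-1$.

## 4. The auto-power spectrum and the Hausman test

Let $r\ge3$, and consider $k\ge1$ detectors whose noises are jointly stationary. The raw auto-power spectrum of the averaged map is $k^{-2}\sum_{i,j}\hat a_i^Tq\hat a_j$, with $q$ symmetric. Result 2 does not require the two pointings to differ, so it applies to every term, including those with $i=j$. Subtracting the corrections gives an estimator that is exactly unbiased, without knowledge of any noise auto- or cross-spectrum.

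To compare variances, stack the data. Write the estimator, auto or cross, as $d^T\mathbf Qd$ and its correction as $B=d^T\mathbf Dd$, with symmetric matrices. Let $M$ be the smallest effective number of modes among the non-zero blocks. For Gaussian noise whose covariance has eigenvalues in $[\lambda_-,\lambda_+]$, and for any sky,
$$\operatorname{Var}(d^T\mathbf Qd)\ge2\lambda_-^2\|\mathbf Q\|^2,\qquad \operatorname{Var}B\le2\lambda_+^2\|\mathbf D\|^2 .$$
Hence
$$\operatorname{Var}B\le K(\lambda_+/\lambda_-)^2M^{-\delta}\operatorname{Var}(d^T\mathbf Qd). \tag{14}$$

As $M\to\infty$ with $\lambda_+/\lambda_-$ bounded, the corrected auto-power spectrum is therefore as precise as the one obtained by subtracting the true noise bias. This holds at every signal-to-noise ratio.

For comparison, take $k\ge2$ detectors with the same pointing and equal, independent white noises. The noise part of the variance of the cross-power spectrum is then larger by the factor $k/(k-1)$, as found in [4]. For stationary noise and these scans, the trade-off between efficiency and robustness discussed in [4] thus disappears asymptotically.

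The correction is also a Hausman statistic, since it is the difference between $\widetilde C$ and a robust estimator. For two independent white noises with variances $\sigma_1^2,\sigma_2^2$, it has mean zero and standard deviation $\sigma_1\sigma_2\|D\|$. By Chebyshev's inequality, rejecting when
$$|B|>p^{-1/2}\sigma_1\sigma_2\|D\|$$
gives a test of level at most $p$.

Under (1), the mean of $B$ is exactly the bias of $\widetilde C$. Suppose that the noise is Gaussian with $\lambda_+/\lambda_-$ bounded, and that the bias is at least a fixed fraction of the standard deviation of $\widetilde C$. By (6) and (14), the test then rejects with probability tending to one as $M\to\infty$. The two-detector statistic of [4] is unaffected by a shared noise of any size.

## 5. Conclusions

We have shown that stationarity can replace independence between detectors as the basis of unbiased power spectrum estimation. How well it does so depends on the number of rotations in the scan. With one, estimation is impossible. With two, the noise variance doubles in the worst many-mode case. With three or more, the correction is asymptotically free.

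The variance statements take the mission length to infinity before the number of modes, and we have not quantified the length needed. For a given finite mission, (3) gives the exact price. The lower bounds on the price concern estimators that are unbiased sky by sky. We have treated temperature only, and have not addressed the cost of solving for $D$ on large data sets. These points, and the best exponent in (6), remain open.

## Appendix

### A.1 Optimality among all robust estimators

Take as reference point zero skies and independent unit white Gaussian noises. Let $U$ be robust, with finite variance at this point, and put $X_{ts}=\langle Ud_1(t)d_2(s)\rangle$ there. Gaussian likelihood ratios are smooth in $L^2$ near the reference point, so we may differentiate the unbiasedness condition.

The mixed derivative in $a_1$ and $a_2$ gives $A_1^TXA_2=q$, that is, $P_1XP_2=Q$. The derivatives in $c(\tau)$ give $\Pi X=0$. The products $d_1(t)d_2(s)$ are centred and orthonormal, so
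$$\operatorname{Var}U\ge\|X\|^2\ge\kappa_n\|Q\|^2 .$$

Now let $A_1=A_2$, let $q$ be symmetric, and require unbiasedness only for $a_1=a_2=a$. Derivatives in the unrestricted auto-covariances show that $U$ is uncorrelated with each $d_i(t)d_i(s)$. The second derivative in $a$ then shows that $(X+X^T)/2$ satisfies (2). Its norm is at most $\|X\|$, so the same bound follows.

### A.2 Characterization of uniform spins

A uniform spin clearly makes $\gamma_1(t)\cdot\gamma_2(s)$ a function of $t-s$. Conversely, suppose that $\gamma_1(t)\cdot\gamma_2(s)=f(t-s)$.

The function $f$ is not constant. If it were, $\gamma_2$ would be orthogonal to all differences of points of $\gamma_1$. These span at least a plane, so $\gamma_2$ would be constant.

The translates of $f$ span a space $F$ of dimension at most three. Every finite-dimensional translation-invariant space of continuous functions on $\mathbb R$ consists of exponential polynomials [16]. Since $f$ is real and bounded,
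$$f(\tau)=b_0+b_1\cos(\omega\tau+\varphi),\qquad b_1\omega\neq0 .$$

Let $V_i\subset\mathbb R^3$ be the span of $\gamma_i$. The rank of the scalar product on $V_1\times V_2$ is $\dim F\ge2$. It must therefore equal $\dim V_1$ or $\dim V_2$, and by symmetry we may assume the former. Then every coordinate of $\gamma_1$ belongs to $F$, so
$$\gamma_1(t)=v_0+v_1\cos\omega t+v_2\sin\omega t .$$
The condition $|\gamma_1|=1$ makes $v_0,v_1,v_2$ orthogonal, with $|v_1|=|v_2|\ne0$. Comparing coefficients in $f(t-s)$ gives
$$v_1\cdot\gamma_2(s)=b_1\cos(\omega s-\varphi),\qquad v_2\cdot\gamma_2(s)=b_1\sin(\omega s-\varphi).$$
The remaining coordinate of $\gamma_2$ has constant modulus and is continuous, so it is constant. The scan is a uniform spin.

### A.3 The effective number of modes

Normalize the harmonics to unit mean square, and put $F_i=\lim A_i^TA_i/n\ge\rho_0I$. Let $q$ project on a set of whole multipoles, with $m$ coefficients in all. The operator $\mathcal Q$ has the same non-zero singular values as $F_1^{-1/2}qF_2^{-1/2}$, so $\|\mathcal Q\|_{\rm op}\le1/\rho_0$.

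By the addition theorem, the $m\times m$ block of $F_i$ selected by $q$ has trace $m$, and hence determinant at most one. The corresponding block $H_i$ of $F_i^{-1}$ dominates the inverse of that block, so $\det H_i\ge1$. Thus
$$\|\mathcal Q\|^2=\operatorname{tr}H_1H_2\ge m(\det H_1\det H_2)^{1/m}\ge m ,$$
and $M\ge\rho_0^2m$.

For WMAP, $\alpha_1=\pi/2$. The last two rotations cover a zone around the great circle normal to the precession axis, with density bounded below. Every direction spends a fraction of the year in that zone, and this fraction is bounded below. Hence $\rho_0>0$.

### A.4 Trigonometric polynomials that are sky signals

Let $r\ge3$ and fix a detector. Write the components of $\pi$ as
$$\pi^1+i\pi^2=\zeta=e^{ix_1}w(x'),\qquad \pi^3=z(x'),\qquad x'=(x_2,\dots,x_r).$$
The frequencies of $w$ and $z$ lie in $\{-1,0,1\}^{r-1}$. Their coefficients at every corner $\epsilon\in\{\pm1\}^{r-1}$ are non-zero. Indeed, up to non-zero constants, each is a product of entries $(1\pm\cos\alpha)/2$ and $\sin\alpha/\sqrt2$ of spin-one rotation matrices.

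For $2\le a<b\le r$, define the vector fields
$$X_{ab}f=\frac{\partial(f,\zeta,z)}{\partial(x_1,x_a,x_b)} .$$
They have zero divergence, and their coefficients are trigonometric polynomials of degree at most two in each variable. They annihilate $\zeta$ and $z$, and also $\bar\zeta$, because $\zeta\bar\zeta=1-z^2$. Hence they annihilate every polynomial in $\pi$. Integration by parts gives
$$\mathcal PX_{ab}\varphi=0\quad\text{for every smooth }\varphi . \tag{A1}$$
A second integration by parts shows that every trigonometric polynomial in the range of $\mathcal P$ is annihilated by all the $X_{ab}$.

Now let $f=e^{imx_1}p(x')$ be annihilated by all the $X_{ab}$. Here $m$ is real, and $p\ne0$ is a finite sum of exponentials with real frequency vectors. With $\{p,z\}=\partial_ap\,\partial_bz-\partial_bp\,\partial_az$, the condition reads
$$w\{p,z\}=m\,p\{w,z\}. \tag{A2}$$

Choose a generic $\xi\in\mathbb R^{r-1}$, with sign vector $\epsilon$. Let $\mu$ be the frequency of $p$ that maximizes $\xi\cdot\mu$. At frequency $\mu+2\epsilon$, the right side of (A2) has coefficient zero. The left side has a non-zero multiple of $\mu_a\epsilon_b-\mu_b\epsilon_a$. Hence $\mu=s\epsilon$ for some real $s$.

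It follows that the continuous function $\max_\mu(\xi\cdot\mu)/\|\xi\|_1$ takes finitely many values. Since $r\ge3$, the set $\mathbb R^{r-1}\setminus\{0\}$ is connected, so this function is constant. We conclude that *the convex hull of the frequencies of $p$ is a cube $[-s,s]^{r-1}$.*

If $s=0$, then $p$ is constant and (A2) gives $m\{w,z\}=0$. But $w^{-1}dw\wedge dz$ is a non-zero multiple of the pulled-back area form, and the last two rotations sweep an open set. So $\{w,z\}\not\equiv0$ for $(a,b)=(r-1,r)$, and $m=0$.

Two consequences follow.

**(a)** No exponential $e^{iv\cdot x}$ with $v\in\mathbb R^r\setminus\{0\}$ is annihilated by all the $X_{ab}$.

**(b)** Let $W$ be a finite-dimensional space of zero-mean trigonometric polynomials in the range of $\mathcal P$, all with the same frequency in $x_1$. Then at least $4\dim W$ distinct lines occur in $W$.

To see (b), let $s_1<\dots<s_j$ be the cube sizes that occur in $W$. They are all positive. An element of $W$ is determined by its coefficients at the $j$ points $s_l(1,\dots,1)$, so $\dim W\le j$. Each size contributes $2^{r-1}\ge4$ distinct corners.

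### A.5 Proof of (7)

Put $v=\nu/|\nu|$. For $X=X_{ab}$ we have $X\chi_\nu=i|\nu|g\chi_\nu$, where $g=v\cdot X$. By (a) and compactness of the unit sphere, we can choose $a,b$ so that $\sup|g|$ is bounded below, independently of $\nu$.

We use the multidimensional Turán inequality [17] in the following form. There are $K,\theta>0$, depending only on $r$, such that every non-zero trigonometric polynomial of degree at most two in each variable satisfies
$$\operatorname{meas}\{|g|\le\varepsilon\sup|g|\}\le K\varepsilon^\theta .$$
We may take $\theta\le1$.

For $0<\varepsilon\le1$, put $\varphi=\bar g/(|g|^2+\varepsilon^2)$. Then
$$\chi_\nu=\frac{\varepsilon^2}{|g|^2+\varepsilon^2}\,\chi_\nu-\frac{(X\varphi)\chi_\nu}{i|\nu|}+\frac{X(\varphi\chi_\nu)}{i|\nu|}.$$
Splitting the torus at $|g|=\sqrt\varepsilon$ shows that the first term has squared norm at most $K\varepsilon^{\theta/2}$. The second term is bounded by $K/(\varepsilon^2|\nu|)$. The third is annihilated by $\mathcal P$, by (A1). Taking $\varepsilon=|\nu|^{-1/4}$ proves (7).

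### A.6 Proof of (9)

We have
$$\|\Delta-\mathcal P_1^\perp\Delta\mathcal P_2^\perp\|^2\le\sum_\nu\big(h_1(\nu)+h_2(\nu)\big)|\Delta_\nu|^2 .$$
By (7), the map $\Delta\mapsto\mathcal P_1^\perp\Delta\mathcal P_2^\perp$ is therefore an isometry plus a compact operator. It is bounded below as soon as it is injective. So suppose that $\Delta$ maps $\ker\mathcal P_2$ into the range of $\mathcal P_1$. We must show that $\Delta=0$.

We first show that only finitely many $\Delta_\mu$ are non-zero. Let $X$ be one of the fields of detector 2. By (A1), $f=\Delta X\chi_\nu$ lies in the range of $\mathcal P_1$. Its frequencies lie in $\nu+\{-2,\dots,2\}^r$, so
$$\|f\|^2=\|\mathcal P_1f\|^2\le\|f\|^2\sum_{|\mu-\nu|_\infty\le2}h_1(\mu).$$
By (7), $f=0$ for all large $\nu$.

Given a large $\mu$, use (a) to choose $X$ with $X\chi_{-\mu}\ne0$. Then some $\nu$ with $|\nu-\mu|_\infty\le2$ satisfies
$$\int(X\chi_\nu)\chi_{-\mu}=-\int\chi_\nu X\chi_{-\mu}\ne0 .$$
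Since $\Delta X\chi_\nu=0$, this forces $\Delta_\mu=0$.

Both projectors commute with shifts of $x_1$, so we may assume that all the lines of $\Delta$ have the same first index. Let $V$ be their span, and let $W_i$ be the intersection of $V$ with the range of $\mathcal P_i$. By (b), $\dim W_i\le\frac14\dim V$.

The orthogonal projection of $\ker\mathcal P_2$ on $V$ is $V\ominus W_2$, and $\Delta$ maps this space injectively into $W_1$. Therefore $\frac34\dim V\le\frac14\dim V$, and $\Delta=0$. This proves (9).

Applying (9) to a single line also gives
$$1-h_i(\nu)\ge K_0^{-2}\qquad(\nu\ne0). \tag{A3}$$

### A.7 Proof of (10) and (11)

Constants in this subsection may depend on $L$ and on the scan, but not on $n$ or $N$.

**Removing an affine function of the lag.** Both sides of (10) and (11) are unchanged when a matrix $b_0+b_1(t-s)$ is added to $N$. We claim that $b_0,b_1$ can be chosen so that
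$$\|N\|\le K\rho\log n,\qquad \rho=\|E^\perp NE^\perp\| . \tag{A4}$$

Write $N_{ts}=f_t+g_s+Z_{ts}$, with $Z=E^\perp NE^\perp$. Put $\nabla_jf_t=f_{t+j}-f_t$, and let $m_j$ be its mean over $t$. The Toeplitz property gives
$$\nabla_jf_t+\nabla_jg_s=Z_{ts}-Z_{t+j,s+j}\qquad(t,s\le n-j).$$
For $j\le n/2$, the vectors $\nabla_jf-m_j$ and $\nabla_jg+m_j$ therefore have norm at most $3\rho/\sqrt n$. Since $\nabla_{2j}f_t=\nabla_jf_t+\nabla_jf_{t+j}$, we obtain $|m_{2j}-2m_j|\le K\rho/n$ for $2j\le n/2$.

Choose $b_1$ so that $m_j=0$ at the largest power of two $j\le n/2$. Halving repeatedly gives $|m_j|\le K\rho/n$ at every smaller power of two. Every $j<n$ is a sum of $O(\log n)$ such powers, so
$$\|\nabla_jf\|+\|\nabla_jg\|\le K\rho\,n^{-1/2}\log n .$$
Finally, $n\|E^\perp f\|^2=\sum_{j<n}\|\nabla_jf\|^2$, and likewise for $g$. Choosing $b_0$ to cancel the means proves (A4).

**Distinct lines decouple.** Since $\|N\|^2=\sum_\tau(n-|\tau|)c(\tau)^2$, we have
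$$b:=\sum_\tau|c(\tau)|\le K\sqrt{\log n}\,\|N\| .$$
Moreover,
$$(Ne_\nu)(t)=e_\nu(t)\sum_{\tau=t-n}^{t-1}c(\tau)e^{-i\nu\cdot\omega\tau}.$$
As a function of $t$, the sum has modulus and total variation at most $b$. Summation by parts gives, for distinct $\nu,\mu\in\Lambda$,
$$|e_\mu^*Ne_\nu|\le K\frac{\sqrt{\log n}}n\|N\|,\qquad |(Ne_\mu)^*Ne_\nu|\le K\frac{\log n}n\|N\|^2 . \tag{A5}$$
The same bounds hold for $N^T$.

**Comparison with the torus.** Let $S$ project on the span of the $e_\nu$, $\nu\in\Lambda$, so that $P_i\le S$. In this nearly orthonormal basis, $P_i$ agrees up to $O(1/n)$ with the torus projector $\mathcal P_{i,L}\le\mathcal P_i$ on skies of band limit $L$. Write $h_{i,L}\le h_i$ for the diagonal entries of $\mathcal P_{i,L}$.

Let $\Delta$ have entries $\Delta_\nu=e_\nu^*Ne_\nu$ for $\nu\in\Lambda\setminus\{0\}$, and zero otherwise. Split $P_i^\perp=S^\perp+(S-P_i)$ and use (A5). This gives
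$$\begin{aligned}\|P_1^\perp NP_2^\perp\|^2={}&\|S^\perp NS^\perp\|^2+\|\mathcal P_{1,L}^\perp\Delta\mathcal P_{2,L}^\perp\|^2\\&+\sum_{\nu\in\Lambda\setminus\{0\}}\Big[(1-h_{1,L}(\nu))\|S^\perp N^Te_\nu\|^2+(1-h_{2,L}(\nu))\|S^\perp Ne_\nu\|^2\Big]\\&+O(n^{-1}\log n)\|N\|^2 .\end{aligned}$$
The line $\nu=0$ drops out because a constant is a sky signal.

The same expansion holds for $\rho^2$, with the leverages replaced by zero and the second term replaced by $\|\Delta\|^2$. By (A4), the errors in both expansions are $o(1)\rho^2$. Now compare them term by term, using (A3), (9) and
$$\|\mathcal P_{1,L}^\perp\Delta\mathcal P_{2,L}^\perp\|\ge\|\mathcal P_1^\perp\Delta\mathcal P_2^\perp\| .$$
This proves (10). The expansion of $\rho^2$ also gives $\|\Delta\|\le(1+o(1))\rho$.

Finally, (A4) and (A5) give
$$n(Q,N)=\sum_{\nu\ne0}\mathcal Q_{\nu\nu}\overline{\Delta_\nu}+o(1)\|\mathcal Q\|\rho ,$$
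and (11) follows by Cauchy–Schwarz.

### A.8 The upper bound for two rotations

Shift $x_2$ to remove $\psi_1$. For detector 1, the function $z$ is even and
$$w=\cos\alpha_1\sin\beta_1\cos x_2+\sin\alpha_1\cos\beta_1+i\sin\beta_1\sin x_2 .$$
Write $w/\bar w=e^{2i\lambda(x_2)}$. This ratio extends analytically across any zeros of $w$. The map
$$(x_1,x_2)\mapsto(x_1+2\lambda(x_2),-x_2)$$
is a measure-preserving involution that leaves $\pi_1$ unchanged. The range of $\mathcal P_1$ consists of functions invariant under it, so
$$h_1(m,j)\le\frac12+\frac12\Big|\int_0^{2\pi}e^{2i(m\lambda(x_2)-jx_2)}\frac{dx_2}{2\pi}\Big| . \tag{A6}$$

The function $\lambda$ is not affine. Indeed, $w/\bar w$ is a rational function of $e^{ix_2}$ that is finite and non-zero at the origin, so an affine $\lambda$ would be constant. The real part of $w$ is even and its imaginary part is odd, so this would force $\operatorname{Re}w\equiv0$. That is the excluded meridian scan.

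The integral in (A6) therefore has modulus less than one for $(m,j)\ne0$. It also tends to zero as $(m,j)\to\infty$. To see this, pass to a subsequence along which the direction of $(m,j)$ converges. The limiting phase is analytic and non-constant, so it has finitely many critical points. Remove small neighbourhoods of these and integrate by parts. We conclude that
$$\sup_{\nu\ne0}h_1(\nu)<1,\qquad \limsup_{\nu\to\infty}h_1(\nu)\le\tfrac12 . \tag{A7}$$

Consider the Hilbert–Schmidt operators $\mathcal Y=\mathcal P_1\mathcal Y\mathcal P_2$ with $\mathcal Y_{00}=0$. On this space, let $G$ be the positive operator with quadratic form $\sum_\nu|\mathcal Y_{\nu\nu}|^2$. By (5) and (A7), $\|G\|_{\rm op}<1$. For every $\varepsilon>0$, moreover, $G$ is bounded by $(\frac12+\frac\varepsilon2)I$ plus an operator of finite rank. Its spectral subspace above $\frac12+\varepsilon$ is therefore finite-dimensional.

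In (3) we may take $Y$ orthogonal to $E$. The matrices $e_\nu e_\nu^*$ are Toeplitz, while $\|\Pi(e_\nu e_\mu^*)\|\to0$ for $\nu\ne\mu$, by (A5). These two facts hold for every $r$, and they give the bound (12) for $\liminf\kappa_n$.

For $r=2$, the denominator of (3) thus converges to the positive definite form $I-G$, restricted to the finite-dimensional space of band-limited operators. So $\kappa_n$ converges to a finite limit. Dropping the band limit in the supremum gives
$$\kappa\,\|\mathcal Q\|^2\le\big(\mathcal Q,(I-G)^{-1}\mathcal Q\big).$$

As $M\to\infty$, the operator norm of $\mathcal Q/\|\mathcal Q\|$ tends to zero. So does its scalar product with any fixed Hilbert–Schmidt operator, as one sees by finite-rank approximation. Its component in the spectral subspace above $\frac12+\varepsilon$ therefore vanishes in the limit, and
$$\limsup_{M\to\infty}\kappa\le\frac1{1/2-\varepsilon}.$$
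Letting $\varepsilon\to0$ completes the proof of Result 3.

## References

[1] Hinshaw G et al 2003 *ApJS* **148** 135

[2] Tristram M, Macías-Pérez J F, Renault C and Santos D 2005 *MNRAS* **358** 833 (astro-ph/0405575)

[3] Vanneste S, Henrot-Versillé S, Louis T and Tristram M 2018 *Phys. Rev.* D **98** 103526 (arXiv:1807.02484)

[4] Polenta G, Marinucci D, Balbi A, de Bernardis P, Hivon E, Masi S, Natoli P and Vittorio N 2005 *JCAP* **11** 001 (astro-ph/0402428)

[5] Hausman J A 1978 *Econometrica* **46** 1251

[6] Geller D, Lan X and Marinucci D 2009 *Electron. J. Stat.* **3** 1497 (arXiv:0907.3369)

[7] Ferreira P G and Jaffe A H 2000 *MNRAS* **312** 89 (astro-ph/9909250)

[8] Prunet S et al 2000 *Preprint* astro-ph/0006052

[9] Delabrouille J, Górski K M and Hivon E 1998 *MNRAS* **298** 445 (astro-ph/9710349)

[10] Wandelt B D and Hansen F K 2003 *Phys. Rev.* D **67** 023001 (astro-ph/0106515)

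[11] Gardner W A 1991 *IEEE Signal Process. Mag.* **8**(2) 14

[12] Giampieri G and Polnarev A G 1997 *MNRAS* **291** 149

[13] Rao C R 1970 *J. Am. Stat. Assoc.* **65** 161

[14] Kline P, Saggio R and Sølvsten M 2020 *Econometrica* **88** 1859 (arXiv:1806.01494)

[15] Kolesár M, Min P, Wang W and Zhang Y 2026 *Preprint* arXiv:2602.13537

[16] Anselone P M and Korevaar J 1964 *Proc. Am. Math. Soc.* **15** 747

[17] Fontes-Merz N 2006 *J. Approx. Theory* **140** 27
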